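# The Optimal Pointwise Exponent for Functional Conditional Hazard Estimation Under Missing-at-Random Responses, Without Design Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a fixed curve $x$, the conditional hazard function of a response that is missing at random, given a covariate in a separable Hilbert space. The conditional distribution and density have a Taylor expansion of order $b_1>1$ at $x$, with Hilbert–Schmidt coefficients (no restriction when $b_1\le2$). The density is locally bounded and Hölder in the response. Of the covariate we assume only that its curves are approximated at rate $D^{-a}$ by the first $D$ terms of some orthonormal expansion. We construct an estimator that uses neither $a$, $b_1$ nor the basis. At almost every $x$ where responses can be observed, it converges almost completely at the rate
$$(\log n)^{-\rho}(\log\log n)^{\lceil b_1\rceil},\qquad \rho=a\,\frac{2ab_1+1}{2a+1}.$$
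The exponent $\rho$ is minimax. Under this pointwise smoothness it cannot be improved for Gaussian covariates with eigenvalues of order $i^{-2a-1}$. For a suitable design it cannot be improved even under Hölder smoothness on the whole space. It lies strictly between the Lipschitz exponent $a$ and the exponent $ab_1$ suggested by small-ball probabilities.

*Key words and phrases.* functional data analysis; conditional hazard function; local polynomial estimation; missing at random; almost complete convergence; minimax rate.

## 1. Introduction

When the covariate attached to a lifetime is a curve, few observations fall near any given value of it, and nonparametric rates are slow [10]. This paper determines how far smoothness can compensate when the local distribution of the covariate is unrestricted.

Let $X$ take values in a separable Hilbert space $\mathcal F$ of infinite dimension, and let $Y$ be real. Writing $F^x$ and $f^x$ for the distribution function and density of $Y$ given $X=x$, the conditional hazard is
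$$h^x(y)=\frac{f^x(y)}{1-F^x(y)}.$$
Its kernel estimator was studied by Ferraty, Rabhi and Vieu [8], and its local linear estimator with missing responses in [14]. Kenouza, Sadok, Mechab and Benaissa [15] let the polynomial order grow like $\log n$. For Hölder exponents $b_1,b_2$ and small-ball probability $\varphi$, their Theorem 4.3 states the bound
$$O(h_K^{b_1})+O(h_H^{b_2})+O_{a.co.}\Big(\sqrt{\log n/(nh_H\varphi)}\Big).\tag{1}$$
It requires the eigenvalues of the local moment matrix to stay away from zero. No design meets that requirement (Remark 3.2), so the attainable rate for $b_1>1$ remains to be found.

For $b_1\le1$, minimax results for regression and conditional distributions appear in [3, 17, 18]. The closest to ours is that of Meister [18]. Assuming only that the covariate lies in a set of metric entropy $\varepsilon^{-1/a}$, he obtains the integrated rate $(\log n)^{-ab_1}$ and leaves higher smoothness open. Local linear regression is analysed in [2, 7] under conditions on the local law of the covariate. Jirak, Kneip, Meister and Pahl [13] obtain polynomial rates for supersmooth functionals. Recent minimax results for Lipschitz [16] and holomorphic [12] maps concern global losses under product laws. We know of no pointwise minimax rate for finite $b_1>1$ that covers all designs with a given regularity of the curves.

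The response is seen only when an indicator $\delta$ equals one. As in [9, 15], it is missing at random (MAR):
$$\mathbb P(\delta=1\mid X,Y)=\mathbb P(\delta=1\mid X)=\pi(X).\tag{2}$$

We obtain three results, under the assumptions of Section 3.

- We construct a relaxed local polynomial estimator with an observable error bound at every curve. For $b_1\le1$ it gives (1), up to an arbitrarily slowly growing factor, with no non-degeneracy condition.
- For $b_1>1$ we prove the rate $(\log n)^{-\rho}$, up to a power of $\log\log n$, at almost every curve of every design satisfying (H4). No density, independence of scores or continuity of $\pi$ is needed.
- We prove that $\rho$ is optimal. Consequently no estimator attains (1) uniformly over our class for all such designs when $b_1>1$.

Several tools are borrowed. Choosing weights by minimizing a worst-case error goes back to Sacks and Ylvisaker [19]; see also Donoho [4]. The adaptation rule is that of Goldenshluger and Nemirovski [11], a form of Lepski's method. The key Lemma 5.4 extends Alon's rank argument for perturbed identity matrices [1] to polynomials in infinitely many variables. It is applied through a leave-one-out count like Efron's for convex hulls [5].

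Section 2 defines the estimator, Section 3 lists the assumptions and Section 4 states the results. Section 5 contains the proofs. Sections 6 and 7 interpret the exponent and give examples, and Section 8 concludes.

## 2. Model and Estimator

We observe $(X_i,\delta_i,\delta_iY_i)_{1\le i\le n}$, where the $(X_i,Y_i,\delta_i)$ are independent copies of $(X,Y,\delta)$ satisfying (2). Put $\nu(A)=\mathbb P(X\in A,\delta=1)$. Fix $x$ and $y$, and write $v_i=X_i-x$. The Hilbert tensor power $\mathcal F^{\otimes j}$ carries the inner product with $\langle u^{\otimes j},v^{\otimes j}\rangle=\langle u,v\rangle^j$. For $s>0$ put $k(s)=\lceil s\rceil-1$.

**Equivalent weights.** Let $\mathcal W$ be the set of $w\in\mathbb R^n$ such that $\sum_iw_i=1$, and $w_i=0$ unless $\delta_i=1$ and $\|v_i\|\le1$. For $s>0$ and $0<u\le1$ define
$$\mathcal B_s(w)=\sum_i|w_i|\,\|v_i\|^s+\sum_{j=1}^{k(s)}\Big\|\sum_iw_iv_i^{\otimes j}\Big\|,\qquad 
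\mathcal V_u(w)=\sqrt{\frac{\log n}{u}}\,\|w\|_2+\frac{\log n}{u}\,\|w\|_\infty,$$
and
$$\mathcal R_n(s,u)=\min_{w\in\mathcal W}\{\mathcal B_s(w)+\mathcal V_u(w)\}.\tag{3}$$
The minimizer $\widehat w(s,u)$ is unique, since $\|w\|_2$ is strictly convex on $\mathcal W$. If $\mathcal W$ is empty, set $\mathcal R_n=\infty$ and all estimators to zero.

Classical local polynomial weights make the moments in $\mathcal B_s$ vanish, whereas (3) penalizes them. It is a second-order cone program that uses only the inner products $\langle v_i,v_{i'}\rangle$.

**Adaptive order.** Let $H'$ be a kernel and $h_H$ a bandwidth. We use two pairs $(\psi,u)$:
$$\psi(t)=\mathbf 1\{t\le y\},\ u=1,\qquad\text{and}\qquad \psi(t)=h_H^{-1}H'\big((y-t)/h_H\big),\ u=h_H.$$
Let $p_n=\lfloor\log n\rfloor$ and $\mathcal S_n=\{i/p_n:1\le i\le p_n^2\}$. For $s\in\mathcal S_n$, let $I_s$ be the closed interval with centre $\sum_i\widehat w_i(s,u)\psi(Y_i)$ and half-length $\lambda_n\mathcal R_n(s,u)$. Take the largest $\widehat s\in\mathcal S_n$ for which $\bigcap_{s\le\widehat s}I_s$ is non-empty, and return the midpoint of this intersection.

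The first pair gives $\widehat F^x(y)$ and the second gives $\widehat f^x(y)$. Finally,
$$\widehat h^x(y)=\frac{\widehat f^x(y)}{1-\widehat F^x(y)},$$
with the value $0$ if $\widehat F^x(y)\ge1$.

## 3. Assumptions

Write $g\in\Sigma_x(s,L)$ if there are $A_j\in\mathcal F^{\otimes j}$ with $\|A_j\|\le L$ such that
$$\Big|g(z)-g(x)-\sum_{j=1}^{k(s)}\langle A_j,(z-x)^{\otimes j}\rangle\Big|\le L\|z-x\|^s\qquad\text{for }\|z-x\|\le1.$$
Fix $b_1>0$, $b_2\in(0,1]$ and $L\ge2$.

(H1) **Smoothness in the curve:** The maps $z\mapsto F^z(y)$ and $z\mapsto f^z(t)$, $|t-y|\le1$, belong to $\Sigma_x(b_1,L)$.

(H2) **Response:** For $|t-y|\le1$ and $\|z-x\|\le1$, we have $f^z(t)\le L$ and $|f^x(t)-f^x(y)|\le L|t-y|^{b_2}$. Moreover $1-F^x(y)\ge1/L$.

(H3) **Kernel and tuning:** $H'$ is a bounded probability density on $[-1,1]$, $0<h_H\le1$, and $\lambda_n\to\infty$.

(H4) **Regularity of the curves:** There are $a>0$ and an orthonormal basis $(e_i)_{i\ge1}$ such that
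$$\Xi(X):=\sup_{m\ge0}2^{am}\|Q_mX\|<\infty\quad\text{a.s.},$$
where $Q_m$ is the projection on the span of $\{e_i:2^m\le i<2^{m+1}\}$.

Let $\mathcal P_x$ be the class of conditional laws satisfying (H1)–(H2). The law of $(X,\delta)$ being fixed, we write $Z_n=O_{a.co.}(r_n)$ if $\sum_n\sup_{\mathcal P_x}\mathbb P(|Z_n|>Cr_n)<\infty$ for some $C$. All our almost complete rates are thus uniform over $\mathcal P_x$.

**Remark 3.1.** Let $C^s(L)$ be the usual Hölder ball on $\mathcal F$: the Fréchet derivatives of orders $0,\dots,k(s)$ are bounded by $L$ in operator norm, and the last is $(s-k(s))$-Hölder with constant $L$. For $s\le2$ we have $C^s(L)\subset\Sigma_x(s,L)$ for every $x$. For $s>2$, (H1) asks in addition that the Taylor coefficients at $x$ be Hilbert–Schmidt. In $L^2[0,1]$ this means that they have square integrable kernels, as in functional polynomial regression [20].

Condition (H4) says that the first $D$ basis terms approximate $X$ within $O(D^{-a})$, with a random constant.

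**Remark 3.2.** Condition (H7) of [15] asks that the moment matrix $S$ of order $p_n$ of a probability law on a fixed interval $[-C_\beta,C_\beta]$ have its eigenvalues bounded below. Let $m=\lfloor p_n/2\rfloor$. The polynomial $(1-u^2/C_\beta^2)^m$ is bounded by one on that interval. Its $m+1$ non-zero coefficients have absolute sum $(1+C_\beta^{-2})^m$. Hence
$$\lambda_{\min}(S)\le(m+1)(1+C_\beta^{-2})^{-2m}\to0,$$
so the condition never holds. Also, when the semi-metric is a norm and $b_1>1$, the Hölder condition of [15] forces $F^z(y)$ to be locally constant in $z$. This is why (H1) uses a Taylor expansion.

## 4. Main Results

For $s>1$ put
$$\rho(a,s)=a\,\frac{2as+1}{2a+1}.$$

**Theorem 4.1** (Conditional distribution and density). *Assume* (H1)–(H3). *There are $C$ and $n_0$, not depending on the law of $(X,\delta)$ or on the element of $\mathcal P_x$, such that for $n\ge n_0$, with probability at least $1-n^{-2}$,*
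$$|\widehat F^x(y)-F^x(y)|\le C\lambda_n\mathcal R_n(b_1,1),\qquad |\widehat f^x(y)-f^x(y)|\le C\lambda_n\mathcal R_n(b_1,h_H)+Lh_H^{b_2}.$$

**Theorem 4.2** (Size of the criterion).

(i) *Let $x$ be any curve, $h_K\le1$ and $\varphi=\nu\{z:\|z-x\|\le h_K\}$. If $\log n/(nh_H\varphi)\to0$, then for every $s>0$,*
$$\mathcal R_n(s,h_H)=O_{a.co.}\Big(h_K^{\min(s,1)}+\sqrt{\log n/(nh_H\varphi)}\Big).$$

(ii) *Assume* (H4) *and take $h_H=n^{-1/4}$. There is a Borel set $\mathcal G$ with $\nu(\mathcal F\setminus\mathcal G)=0$, depending only on $\nu$, $a$ and the basis, such that for all $x\in\mathcal G$ and all $s>1$,*
$$\mathcal R_n(s,h_H)=O_{a.co.}\big((\log n)^{-\rho(a,s)}(\log\log n)^{k(s)}\big).$$

**Theorem 4.3** (Adaptive conditional hazard). *Assume* (H1)–(H3).

(i) *Let $r_n$ be the rate in Theorem 4.2(i) with $s=b_1$. If $\lambda_nr_n\to0$, then*
$$|\widehat h^x(y)-h^x(y)|=O_{a.co.}\big(\lambda_nr_n+h_H^{b_2}\big).$$

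(ii) *Assume also* (H4) *and $b_1>1$, and take $h_H=n^{-1/4}$ and $\lambda_n=\log\log n$. For every $x\in\mathcal G$,*
$$|\widehat h^x(y)-h^x(y)|=O_{a.co.}\Big((\log n)^{-\rho(a,b_1)}(\log\log n)^{\lceil b_1\rceil}\Big).\tag{4}$$

**Theorem 4.4** (Lower bounds). *Let $a>0$ and $b_1>1$, and let $\pi$ be arbitrary. In each of the two cases below,* (H4) *holds and there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde h}\ \sup\ \mathbb P\big(|\widetilde h-h^x(y)|\ge c(\log n)^{-\rho(a,b_1)}\big)\ge\tfrac12 .$$
*The infimum is over all estimators, which may use the law of $(X,\delta)$.*

(i) *$X$ is centred Gaussian with covariance eigenvalues $\sigma_i^2\asymp i^{-2a-1}$. The bound holds at almost every $x$, with the supremum over $\mathcal P_x$.*

(ii) *$X$ has a certain compactly supported law, depending on $a$ and $b_1$. The bound holds at every $x$ in its support, even if the supremum is restricted to those elements of $\mathcal P_x$ for which the maps in* (H1) *also belong to $C^{b_1}(L)$.*

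**Remark 4.5** (The exponent). For $b_1>1$ we have $a<\rho(a,b_1)<ab_1$. Thus (4) improves on the Lipschitz rate $(\log n)^{-a}$ for every design satisfying (H4), and each further degree of smoothness improves it again. The set $\mathcal G$ does not depend on the conditional law, so (4) and Theorem 4.4 concern the same pointwise minimax problem. For $1<b_1\le2$ they also identify the worst-case exponent over the ordinary Hölder ball.

**Remark 4.6** (Comparison with (1)). The design in Theorem 4.4(ii) has small-ball probabilities at least $\exp(-Ch^{-1/a})$ at every point of its support. With $\pi\equiv1$, $h_H=n^{-1/4}$ and $h_K$ a large multiple of $(\log n)^{-a}$, the expression (1) is $O((\log n)^{-ab_1})$. By Theorem 4.4, no estimator achieves this uniformly over the class.

## 5. Proofs

We first bound the error by the criterion (3), then construct weights that make the criterion small, and finally prove the lower bounds. The letters $c,C$ denote positive constants whose values may change.

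For either pair $(\psi,u)$ put $g(z)=\int\psi(t)f^z(t)\,dt$. For the first pair, $g(x)=F^x(y)$. For the second, (H2) gives
$$|g(x)-f^x(y)|\le Lh_H^{b_2}.\tag{5}$$

### 5.1. Bias.

**Lemma 5.1.** *Under* (H1) *and* (H3), *for $w\in\mathcal W$ and $0<s\le b_1$,*
$$\Big|\sum_iw_ig(X_i)-g(x)\Big|\le L\lceil b_1\rceil\,\mathcal B_s(w).$$

*Proof.* For a function in $\Sigma_x(b_1,L)$, its expansion and $\sum_iw_i=1$ bound the left side by $L\mathcal B_{b_1}(w)$. This covers the first pair. For the second, apply the bound to $z\mapsto f^z(t)$ for each $t$ and integrate against the probability density $\psi$.

It remains to compare $\mathcal B_{b_1}$ with $\mathcal B_s$. Each index $j>k(s)$ satisfies $j\ge s$. Since $\|v_i\|\le1$ whenever $w_i\neq0$, the corresponding term of $\mathcal B_{b_1}(w)$ is at most $\sum_i|w_i|\|v_i\|^s$. The same holds for its first term. Hence $\mathcal B_{b_1}\le\lceil b_1\rceil\mathcal B_s$. □

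### 5.2. Exponential inequality under MAR.

**Lemma 5.2.** *Assume* (H2) *and* (H3), *and let $w\in\mathcal W$ be a function of $(X_i,\delta_i)_{i\le n}$. With probability at least $1-2n^{-3}$,*
$$\Big|\sum_iw_i\{\psi(Y_i)-g(X_i)\}\Big|\le C\,\mathcal V_u(w).$$

*Proof.* Condition on all the $(X_i,\delta_i)$. By (2), the $Y_i$ are then independent with densities $f^{X_i}$, so the summands are independent and centred. We have $0\le\psi\le C/u$, and $\int\psi^2f^z\le C/u$ for $\|z-x\|\le1$. Thus each summand is bounded by $C\|w\|_\infty/u$, and the total variance is at most $C\|w\|_2^2/u$. Apply Bernstein's inequality at level $3\log n$. □

### 5.3. Proof of Theorem 4.1.

Assume that $\mathcal W$ is non-empty, the claim being trivial otherwise. Apply Lemmas 5.1 and 5.2 to $\widehat w(s,u)$ for both pairs and all $s\in\mathcal S_n$ with $s\le b_1$. Once $\lambda_n$ exceeds a constant, all these intervals $I_s$ contain $g(x)$, outside an event of probability at most $4p_n^2n^{-3}\le n^{-2}$.

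Let $s_n$ be the largest grid point not exceeding $b_1$. On the good event $\widehat s\ge s_n$, so the estimator and $g(x)$ both lie in $I_{s_n}$. Their distance is at most $2\lambda_n\mathcal R_n(s_n,u)$.

For large $n$ we have $k(s_n)=k(b_1)$, $s_n\ge b_1/2$ and $b_1-s_n\le1/p_n$. Separating the cases $\|v\|\ge n^{-1/b_1}$ and $\|v\|<n^{-1/b_1}$ gives
$$\|v\|^{s_n}\le e^{2/b_1}\|v\|^{b_1}+n^{-1/2}\qquad(\|v\|\le1).$$
Since $n^{-1/2}\|w\|_1\le\|w\|_2\le\mathcal V_u(w)$, it follows that $\mathcal R_n(s_n,u)\le C\mathcal R_n(b_1,u)$. Combining this with (5) finishes the proof. □

### 5.4. Localization.

Let $\mathcal K_R=\{z:\Xi(z)\le R\}$ and $A=4+2/(2^a-1)$.

**Lemma 5.3.** *For $D=2^J$, the set $\mathcal K_R$ can be partitioned into at most $e^{CD}$ cells of diameter at most $ARD^{-a}$, where $C$ depends only on $a$.*

*Proof.* For $m\le J$, consider the ball of radius $R2^{-am}$ in the range of $Q_m$, which has dimension $2^m$. By the volume bound, it is covered by at most $(3\cdot2^{(a+1)(J-m)})^{2^m}$ balls of radius $RD^{-a}2^{m-J}$. Group the points $z$ according to the first ball containing $Q_mz$, for each $m\le J$.

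The logarithm of the number of cells is at most $C\sum_{m\le J}2^m(1+J-m)\le CD$. Each cell has diameter at most
$$2RD^{-a}\sum_{m\le J}2^{m-J}+2R\sum_{m>J}2^{-am}\le ARD^{-a}.\qquad\square$$

### 5.5. Reproduction of a curve by its neighbours.

The next lemma replaces the non-degeneracy condition. It is deterministic and holds for every configuration of points.

**Lemma 5.4.** *Fix $a>0$ and an integer $k\ge1$. There are constants $C_0,C_1,q_0$, depending only on $a$ and $k$, with the following property. Let $R>0$, $D=2^J$ and $r=ARD^{-a}$, and let $q$ be an integer with $q_0\le q\le D$. Say that a point $x$ is* reproduced *by a finite family $(z_i)$ if there are weights $w_i$, vanishing unless $\|z_i-x\|\le r$, such that*
$$\sum_iw_i=1,\qquad \sum_i|w_i|\le C_1q^k2^{q/2},\qquad \Big\|\sum_iw_i(z_i-x)^{\otimes j}\Big\|\le C_1q^k2^{-aq}r^j\quad(1\le j\le k).\tag{6}$$
*Then in any finite family of points of $\mathcal K_R$, all but at most $e^{C_0D}$ members are reproduced by the other members.*

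*Proof.* By Lemma 5.3 it suffices to show that each cell contains at most $e^{CD}$ exceptions. Fix a cell and a point $z_*$ in it. For $z$ in the cell put $\xi=\xi(z)=(z-z_*)/r$, with coordinates $\xi_i=\langle\xi,e_i\rangle$, and
$$\phi(z)=(1,\xi,\xi^{\otimes2},\dots,\xi^{\otimes k})\in\mathbb H:=\bigoplus_{j=0}^k\mathcal F^{\otimes j}.$$
Give the index $i$ the level $l(i)=\max\{0,\lfloor\log_2i\rfloor-J\}$. There are at most $2^{l+1}D$ indices of level $l$. Since $\|\xi\|\le1$ and $A\ge2$,
$$\sum_{i:\,l(i)=l}\xi_i^2\le2^{-2al}\qquad(l\ge0).\tag{7}$$

Put $t=\lceil D/q\rceil$, so that $qt\le2D$. In the product basis of $\mathbb H^{\otimes t}$, each coordinate of $\phi(z)^{\otimes t}$ is a monomial in the $\xi_i$ of degree at most $kt$. Define the level of a monomial as the sum of the levels of its factors, counted with multiplicity. Let $\Pi$ be the projection on the coordinates of level at most $qt$.

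*Step 1: the coordinates of high level are small.* Take $\vartheta=2^{2a(1-1/q)}\ge1$. By (7),
$$\sum_i\vartheta^{l(i)}\xi_i^2\le\sum_{l\ge0}2^{-2al/q}\le Cq.$$
Multiplying each squared coordinate by $\vartheta^{\text{level}}$ and summing gives
$$\|(I-\Pi)\phi(z)^{\otimes t}\|^2\le\vartheta^{-qt}\Big(\sum_{j=0}^k\Big(\sum_i\vartheta^{l(i)}\xi_i^2\Big)^j\Big)^t\le\big(C_2q^k2^{-2aq}\big)^t,$$
where $C_2$ depends only on $a$ and $k$. Put $\varepsilon=2(C_2q^k)^{1/2}2^{-aq}$, and choose $q_0\ge1$ so that $\varepsilon\le1/2$ for $q\ge q_0$. Then
$$\|(I-\Pi)\phi(z)^{\otimes t}\|\le\varepsilon^t/2.\tag{8}$$

*Step 2: there are few monomials of low level.* Let $d$ be the number of distinct monomials of degree at most $kt$ and level at most $qt$. Take $\zeta=1/(2q^2)$ and $\omega=2^{-1-1/q}$. Summing $\zeta^{\text{degree}}\omega^{\text{level}}$ over all monomials gives
$$d\le\zeta^{-kt}\omega^{-qt}\prod_i\big(1-\zeta\omega^{l(i)}\big)^{-1}.$$
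We have $\sum_i\omega^{l(i)}\le2D\sum_l2^{-l/q}\le4Dq$, and $(1-v)^{-1}\le e^{2v}$ for $0\le v\le1/2$. The product is therefore at most $e^{4D/q}\le e^{4t}$. Define $\Lambda>0$ by $\Lambda^2=8e^4(2q^2)^k2^{q+1}$. Then
$$8d\le\Lambda^{2t}\le e^{Cqt}\le e^{2CD}.\tag{9}$$

*Step 3: duality.* Let $x$ be a member of the family in the cell, and let $z_i$ run over the other members in the cell. Suppose that
$$\Big\|\sum_iw_i\phi(z_i)-\phi(x)\Big\|\le\varepsilon\quad\text{for some }w\text{ with }\|w\|_1\le\Lambda.\tag{10}$$
We claim that $x$ is then reproduced. The first component of (10) gives $\sum_iw_i\ge1/2$. Expanding the tensor power shows that $(\xi(z)-\xi(x))^{\otimes j}=T_j\phi(z)$, where $T_j$ is linear, $\|T_j\|\le2^j$ and $T_j\phi(x)=0$. Hence
$$\Big\|\sum_iw_i(z_i-x)^{\otimes j}\Big\|\le2^j\varepsilon r^j.$$
Dividing $w$ by its sum yields (6) for a suitable $C_1$.

Now let $x_1,\dots,x_M$ be the members in the cell for which (10) fails. For each of them, (10) says that $\phi(x)$ belongs to a certain closed convex symmetric set. Separating it from that set gives $B_1,\dots,B_M\in\mathbb H$ such that
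$$\langle B_i,\phi(x_i)\rangle=1,\qquad |\langle B_i,\phi(x_{i'})\rangle|\le\Lambda^{-1}\quad(i'\ne i),\qquad \|B_i\|\le\varepsilon^{-1}.\tag{11}$$

*Step 4: a trace inequality.* Consider the $M\times M$ matrix
$$\Gamma_{ii'}=\langle B_i,\phi(x_{i'})\rangle^t=\langle B_i^{\otimes t},\phi(x_{i'})^{\otimes t}\rangle.$$
By (11), its trace is $M$ and its Frobenius norm satisfies $\|\Gamma\|_F^2\le M+M^2\Lambda^{-2t}$.

Write $\Gamma=\Gamma'+\Gamma''$ by splitting $\phi(x_{i'})^{\otimes t}$ with $\Pi$ and $I-\Pi$. Every row of $\Gamma'$ is a combination of the $d$ vectors of monomial values, so $\Gamma'$ has rank at most $d$. By (8) and (11), $\Gamma''_{ii'}=\langle\alpha_i,\beta_{i'}\rangle$ with $\|\alpha_i\|\le\varepsilon^{-t}$ and $\|\beta_{i'}\|\le\varepsilon^t/2$. Its nuclear norm is thus at most
$$\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}\Big(\sum_i\|\beta_i\|^2\Big)^{1/2}\le M/2.$$
Let $P$ be the orthogonal projection on the column space of $\Gamma'$. Then
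$$M=\operatorname{tr}(P\Gamma)+\operatorname{tr}\big((I-P)\Gamma''\big)\le\sqrt d\,\|\Gamma\|_F+M/2.$$
With (9), this gives
$$M^2/4\le dM+dM^2\Lambda^{-2t}\le dM+M^2/8.$$
Hence $M\le8d\le e^{2CD}$. □

### 5.6. Proof of Theorem 4.2.

*Part (i).* By Chernoff's inequality, at least $n\varphi/2$ complete cases lie within $h_K$ of $x$, except with probability $e^{-n\varphi/8}$. This is summable because $n\varphi/\log n\to\infty$. Equal weights on these cases give
$$\mathcal B_s\le\lceil s\rceil h_K^{\min(s,1)},\qquad \mathcal V_{h_H}\le C\sqrt{\log n/(nh_H\varphi)}.$$

*Part (ii): the set $\mathcal G$.* Fix integers $R,k\ge1$. For $D=2^J$ put $N_D=\lceil e^{(C_0+1)D}\rceil$. For $x\in\mathcal K_R$ and $q_0\le q\le D$, let $\eta_{D,q}(x)$ be the probability that $x$ is not reproduced by
$$(X_i:\ 1\le i\le N_D,\ \delta_i=1,\ X_i\in\mathcal K_R).$$
Reproduction is a closed condition on the points involved, so $\eta_{D,q}$ is measurable.

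Add an independent observation $(X_0,\delta_0)$. Among the $N_D+1$ observations, Lemma 5.4 allows at most $e^{C_0D}$ complete cases in $\mathcal K_R$ that are not reproduced by the others. By exchangeability,
$$\int_{\mathcal K_R}\eta_{D,q}\,d\nu\le\frac{e^{C_0D}}{N_D+1}\le e^{-D}.$$
The right side is summable over $D$ and $q\le D$. Therefore $\max_q\eta_{D,q}(x)\to0$ as $D\to\infty$, for $\nu$-almost every $x\in\mathcal K_R$.

Let $\mathcal G$ consist of the $x$ with $\Xi(x)<\infty$ for which this limit holds for every $k$, with $R=\max\{1,\lceil\Xi(x)\rceil\}$. By (H4) and countability, $\nu(\mathcal F\setminus\mathcal G)=0$.

*Part (ii): the weights.* Fix $x\in\mathcal G$ and $s>1$, and put $k=k(s)$. Let $D$ be the largest power of two with $N_D\le\sqrt n$, so that $D\asymp\log n$. Take
$$q=\Big\lceil\frac{2a(s-1)}{2a+1}\log_2D\Big\rceil.$$
For large $n$ we have $q_0\le q\le D$, $r\le1$ and $\eta_{D,q}(x)\le1/2$.

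Form $\lfloor\sqrt n\rfloor$ disjoint groups of $N_D$ observations. The complete cases of each group reproduce $x$ with probability at least $1/2$, independently across groups. By Hoeffding's inequality, at least $\lfloor\sqrt n\rfloor/4$ groups do so, except with the summable probability $\exp(-\lfloor\sqrt n\rfloor/8)$.

Let $w$ be the average of the weight vectors of these groups. It belongs to $\mathcal W$ and satisfies (6) by convexity. Because the groups are disjoint,
$$\|w\|_2\le Cq^k2^{q/2}n^{-1/4},\qquad\|w\|_\infty\le Cq^k2^{q/2}n^{-1/2}.$$
Since $q=O(\log\log n)$ and $h_H=n^{-1/4}$, we get $\mathcal V_{h_H}(w)=O(n^{-1/9})$. By (6),
$$\mathcal B_s(w)\le Cq^k\big(2^{q/2}D^{-as}+2^{-aq}D^{-a}\big).\tag{12}$$
For our choice of $q$, both terms in parentheses are of order $D^{-\rho(a,s)}$. This proves (ii). □

### 5.7. Control of the denominator and proof of Theorem 4.3.

In either part, Theorem 4.2 gives $\mathcal R_n(b_1,h_H)=O_{a.co.}(r_n)$ for a sequence with $\lambda_nr_n\to0$. Also $\mathcal R_n(b_1,1)\le\mathcal R_n(b_1,h_H)$. By Theorem 4.1 and (H2), outside events of summable probability we have $1-\widehat F^x(y)\ge1/(2L)$. There,
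$$\widehat h^x(y)-h^x(y)=\frac{\widehat f^x(y)-f^x(y)+h^x(y)\{\widehat F^x(y)-F^x(y)\}}{1-\widehat F^x(y)},$$
and $h^x(y)\le L^2$. Theorem 4.1 bounds the right side by $C(\lambda_nr_n+h_H^{b_2})$, uniformly over $\mathcal P_x$. This is (i). In (ii), the term $h_H^{b_2}=n^{-b_2/4}$ is negligible and $k(b_1)+1=\lceil b_1\rceil$. □

### 5.8. Reduction of the lower bounds.

**Lemma 5.5.** *Suppose that, for all large $n$, there is a Borel function $g_n\in\Sigma_x(b_1,C)$ with*
$$\sup|g_n|\le C,\qquad g_n(x)\ge c(\log n)^{-\rho(a,b_1)},\qquad\mathbb P(g_n(X)\ne0)\le3n^{-2}.$$
*Then the bound of Theorem 4.4 holds over $\mathcal P_x$. If also $g_n\in C^{b_1}(C)$, it holds over the subclass in Theorem 4.4(ii).*

*Proof.* Choose a smooth $\chi$ supported in $[y-1,y+1]$, with $\chi(y)=1$ and with integral zero on each side of $y$. Put
$$f^z_\pm(t)=\tfrac14\mathbf 1\{|t-y|\le2\}\pm\kappa\,g_n(z)\chi(t).$$
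For a small fixed $\kappa>0$ these are conditional densities in the required class. They satisfy $F^z_\pm(y)=1/2$, so $h^x_\pm(y)=1/2\pm2\kappa g_n(x)$.

The two samples can be coupled to agree unless $g_n(X_i)\ne0$ for some $i$. Their total variation distance is therefore at most $3/n$. The events $\{|\widetilde h-h^x_\pm(y)|<2\kappa g_n(x)\}$ are disjoint. Hence one of the two error probabilities is at least $(1-3/n)/2$. □

### 5.9. Proof of Theorem 4.4.

Write $s=b_1$.

*Part (i).* Use the eigenbasis of the covariance. Then $\|Q_mX\|^2$ lies between constant multiples of $2^{-m(2a+1)}\chi^2_{2^m}$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\chi^2_{2^m}/2^m\to1$ almost surely. So (H4) holds, and almost every $x$ satisfies $\|Q_mx\|\asymp2^{-am}$ for large $m$. Fix such an $x$.

Take $D=2^m\in[2\log n,4\log n)$. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$, and the variances in block $m$ are at least $cD^{-2a-1}$. Bounding the density of $Q_mX$ by its maximum gives
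$$\mathbb P(\|X-x\|\le r)\le(Cr^2D^{2a})^{D/2}\le e^{-D}\le n^{-2}$$
for $r=c_1D^{-a}$, with $c_1$ small.

For a large constant $C_3$, let $m'$ be the least integer with $2^{-m'(2a+1)}\le r^{2s}/(C_3\log n)$. Put $\theta=Q_{m'}x/\|Q_{m'}x\|$. The variable $\langle\theta,X\rangle$ is centred Gaussian with variance at most $r^{2s}/(4\log n)$. Hence $\mathbb P(|\langle\theta,X\rangle|>r^s)\le2n^{-2}$. Define
$$g_n(z)=\langle\theta,z\rangle\,\mathbf 1\{\|z-x\|\le1\}\,\mathbf 1\big\{\|z-x\|\le r\ \text{ or }\ |\langle\theta,z\rangle|>r^s\big\}.$$
This function is bounded by $1+\|x\|$, and $\mathbb P(g_n(X)\ne0)\le3n^{-2}$.

On the unit ball around $x$, it differs from $\langle\theta,z\rangle$ only where $\|z-x\|>r$, and there by at most $r^s$. Thus $g_n\in\Sigma_x(s,1)$. Finally,
$$g_n(x)=\|Q_{m'}x\|\asymp\big(r^{2s}/\log n\big)^{a/(2a+1)}\asymp(\log n)^{-\rho(a,s)}.$$
Lemma 5.5 applies.

*Part (ii): the design.* For $M\ge2$, the space $\mathbb R^D$ contains $M$ unit vectors whose pairwise inner products are at most $2\sqrt{(\log M)/D}$ in absolute value. This follows by taking normalized random sign vectors and applying Hoeffding's inequality with a union bound.

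Split the range of each $Q_m$, $m\ge1$, into orthogonal halves $E_m^-$ and $E_m^+$. Put $m'=\lceil m(2as+1)/(2a+1)\rceil$. Since $s>1$, the map $m\mapsto m'$ is injective and $m'>m$.

For $m\ge5$ let $M_m=\lfloor\exp(2^{m-5})\rfloor$. Choose unit vectors $u_{m,i}\in E_m^-$ and $\theta_{m,i}\in E_{m'}^+$, $1\le i\le M_m$, such that for $i\ne i'$
$$|\langle u_{m,i},u_{m,i'}\rangle|\le\tfrac12,\qquad|\langle\theta_{m,i},\theta_{m,i'}\rangle|\le2^{(m-m')/2}.$$
With $K_m$ independent and uniform on $\{1,\dots,M_m\}$, set
$$X=\sum_{m\ge5}\big(2^{-am}u_{m,K_m}+2^{-am'}\theta_{m,K_m}\big).$$
Then $\Xi(X)\le\sqrt2$, and the support of $X$ is the compact set of all such sums. Curves sharing $K_5,\dots,K_J$ are within $C2^{-aJ}$ of each other, and $\prod_{m\le J}M_m\le e^{2^J}$. This gives the small-ball bound used in Remark 4.6.

*Part (ii): the alternative.* Fix $x$ in the support. Let $m$ be the least integer with $M_m\ge n^2$, so that $2^m\asymp\log n$. Let $i$ be the value of $K_m$ at $x$. Put $r=2^{-am}/4$, and let $P_m$ be the projection on $E_m^-$. Choose a smooth $\Phi:\mathbb R\to[0,1]$ equal to one on $[-1/2,1/2]$ and vanishing outside $(-1,1)$. Define
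$$G(z)=2^{-am'}\sum_{i'\ne i}\langle\theta_{m,i},\theta_{m,i'}\rangle\,\Phi\Big(\frac{\|P_mz-2^{-am}u_{m,i'}\|^2}{r^2}\Big),$$
$$g_n(z)=\langle\theta_{m,i},z\rangle\,\Phi(\|z\|^2/R_1^2)-G(z).$$
Here the constant $R_1$ is so large that $\Phi(\|z\|^2/R_1^2)=1$ within distance one of the support.

The centres $2^{-am}u_{m,i'}$ are at least $4r$ apart. So the terms of $G$ have disjoint supports, and $G(z)=0$ for $\|z-x\|<3r$. By the choice of $m'$, each coefficient is at most
$$2^{-am'}2^{(m-m')/2}\le2^{-ams}=(4r)^s.$$
Hence $|G(z)|\le C\|z-x\|^s$, which shows that $g_n\in\Sigma_x(s,C)$.

Moreover, the $j$-th derivative of $G$ has norm at most $Cr^{s-j}$ for $j\le k+1$, where $k=k(s)$. The increment of its $k$-th derivative between $z$ and $z'$ is then at most
$$C\min\{r^{s-k},\,r^{s-k-1}\|z-z'\|\}\le C\|z-z'\|^{s-k}.$$
Thus $g_n\in C^s(C)$, with $C$ independent of $n$.

On the support, $\langle\theta_{m,i},X\rangle=2^{-am'}\langle\theta_{m,i},\theta_{m,K_m}\rangle$, and this equals $G(X)$ unless $K_m=i$. Therefore $\mathbb P(g_n(X)\ne0)\le1/M_m\le n^{-2}$. Finally,
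$$g_n(x)=2^{-am'}\asymp(\log n)^{-\rho(a,s)}.$$
Lemma 5.5 completes the proof. □

## 6. The Bias–Variance Trade-Off

At the rate (4) the stochastic error is negligible, and the balance is between the two bias terms of (12). A sample of size $n$ locates $x$ within $r\asymp(\log n)^{-a}$. To cancel the linear term along about $T\log n$ coordinates, where $T=2^q$, Lemma 5.4 uses signed weights of total mass about $\sqrt T$. They amplify the Taylor remainder to $\sqrt T\,r^{b_1}$. The remaining coordinates leave an error $rT^{-a}$. Thus, up to iterated logarithms, the rate is
$$\min_{T\ge1}\big\{\sqrt T\,r^{b_1}+rT^{-a}\big\}\asymp r^{(2ab_1+1)/(2a+1)}.$$
The bound (1) corresponds to cancelling every Taylor term with weights of bounded mass. Theorem 4.4 shows that the amplification cannot be avoided in general.

## 7. Examples

**Brownian covariates.** Brownian motion in $L^2[0,1]$ has eigenvalues of order $i^{-2}$, so $a=1/2$ and $\rho=(b_1+1)/4$. Theorems 4.3(ii) and 4.4(i) both apply. Table 1 compares the exponents.

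Table 1. Exponents of $1/\log n$ for Brownian covariates.

| $b_1$ | Lipschitz exponent $a$ | Minimax exponent over $\mathcal P_x$ | Small-ball exponent $ab_1$ |
|---|---|---|---|
| 3/2 | 1/2 | 5/8 | 3/4 |
| 2 | 1/2 | 3/4 | 1 |
| 3 | 1/2 | 1 | 3/2 |

The upper bound also holds for any law absolutely continuous with respect to Wiener measure, since (H4) is an almost sure property.

**Covariates with only second moments.** Suppose that $\mathbb E\|X\|^2<\infty$, that $X$ is centred, and that its covariance eigenvalues are $O(i^{-2a'-1})$. Then $\mathbb E\|Q_mX\|^2=O(2^{-2a'm})$ in the eigenbasis. Markov's inequality and the Borel–Cantelli lemma give (H4) for every $a<a'$. So (4) holds for every such $a$, even if the scores are dependent, discrete or heavy-tailed.

## 8. Conclusion

Under (H1)–(H4), with $b_1>1$, a single estimator converges almost completely with exponent $a(2ab_1+1)/(2a+1)$ at almost every curve where responses can be observed. No non-degeneracy of the design is required, and no estimator has a larger exponent in the cases of Theorem 4.4.

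Two questions are left open. The upper and lower bounds differ by a power of $\log\log n$. For $b_1>2$, the upper bound uses Hilbert–Schmidt Taylor coefficients, and we have not determined the optimal exponent when they are bounded only in operator norm.
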